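# The Set of Quadratic Cumulant Contrasts Is Uncomputable at Every Large Order, but Stable Joint-Diagonalization Contrasts Are Decidable

Claude

*Autonomous unpublished manuscript*

***Abstract*—The ICA, JADE and STOTD contrasts, and Moreau's generalization of them, are weighted sums of squared cumulants of one order. We ask which weights give a contrast for every number of sources. Mixtures are real and whitened, and the weights, of either sign, depend only on the pattern of repeated indices. At each order the valid weights form a finite-dimensional convex cone, whose interior points we call stable. We prove that, at every sufficiently large fixed order, no algorithm locates the boundary of this cone to a prescribed accuracy. Indeed, no algorithm distinguishes stable contrasts from criteria that strictly prefer some mixture to the sources. The answer is opposite for joint-diagonalization criteria, that is, when one cumulant index is summed freely. Their stability is decidable, and it holds exactly when raising the order eventually makes every cross-cumulant weight positive.**

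***Index Terms*—Blind source separation, contrast function, cumulants, joint diagonalization, symmetric functions, undecidability.**

## I. INTRODUCTION

Since the work of Comon [1], a source separation method is usually justified by proving that its criterion is a contrast. Comon's ICA criterion is the sum of the squared autocumulants. The JADE criterion of Cardoso and Souloumiac [2] and the STOTD criterion of De Lathauwer, De Moor and Vandewalle [3] add selected cross-cumulants, and lead to the joint diagonalization of matrices and of third-order tensors.

Moreau [4] placed these criteria in one family, available at every order $R\ge3$. Some indices of the cumulant are tied into one or two blocks, and the others are summed freely. The free indices are what produce a set of tensors to be jointly diagonalized. He also observed that the family does not exhaust the contrasts built on cross-cumulants.

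If any number of blocks and arbitrary linear combinations are allowed, this construction gives every symmetrically weighted sum of squared cumulants. In this paper, we ask which of these sums are contrasts for every number of real sources. We measure each criterion by its *margin*, the best constant with which it bounds the separation error. Two results are proved.

1. At every sufficiently large fixed order, the margin cannot be approximated by any algorithm. No mechanically checkable and sound method of proof covers all the contrasts with positive margin. This is the main result.
2. With at least one free index, the margin can be approximated at an explicit rate and its positivity is decidable. Moreau's operation of raising the order supplies a certificate whenever the margin is positive.

The closest earlier results concern inequalities valid in all dimensions. Hatami and Norin [5] proved undecidability for graph densities. Acevedo, Blekherman, Debus and Riener [6] did so for symmetric functions in several groups of variables, and Debus and Schabert [7] for one group. These results concern exact nonnegativity. The corresponding normalized minima can still be approximated, for instance by the de Finetti bounds of Levin and Chandrasekaran [8]. Our main result excludes approximation as well, within a fixed finite-dimensional family. It relies on the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests [9], [10]. Our task is to encode all such tests in quadratic criteria of a single order.

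The certificates in the second result are of Pólya type. Pólya's theorem with zeros at the vertices is treated in [11], and dimension-free certificates for symmetric functions in [8], [12]. We need both features together, and give a short proof by the sampling comparison of [13].

Section II gives the model, and Section III introduces the criteria and their margin. Section IV treats joint diagonalization. Section V states the main result and its consequences. The longer proofs are in the appendices.

## II. PROBLEM FORMULATION

After whitening and an orthogonal separating transformation, the output is $y=Sa$, where $S$ is a real orthogonal $(N,N)$ matrix with columns $s_1,\dots,s_N$. Independent Gaussian noise may be added without changing any cumulant used below. Fix an order $R\ge3$. The assumptions are those of [4].

**A1)** The sources $a_l$ are real, independent, centered and of unit variance.

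**A2)** Their cumulants $\kappa_l$ of order $R$ exist, and at most one of them is zero.

The matrix $S$ is *separating* if it is a signed permutation. The output cumulant tensor is

$$C=\sum_l\kappa_l\,s_l^{\otimes R},\qquad \|C\|=\|\kappa\|,\tag{1}$$

where the norms are Euclidean. Every vector $\kappa$ occurs up to a positive factor. To see this, perturb a Gaussian density by a small bounded, compactly supported function that is orthogonal to $1,x,\dots,x^{R-1}$ but not to $x^R$.

We measure the separation error by

$$E=\sum_l\kappa_l^2\Big(1-\sum_iS_{il}^4\Big).\tag{2}$$

Under A2, $E=0$ exactly when $S$ is separating.

We write $z\circ z'$ for the entrywise product and $p_r(z)=\sum_iz_i^r$. A *symmetric function* is a polynomial in $p_1,p_2,\dots$, with $p_r$ given degree $r$. The tensor $C^\circ$ is $C$ with its diagonal set to zero.

## III. QUADRATIC CRITERIA AND THEIR MARGIN

### A. Recalls

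**Definition 1** ([4]): A function $I(y)$ is a contrast if it meets three requirements for all sources satisfying A1 and A2.

- **R1.** It is unchanged by sign changes of the outputs.
- **R2.** $I(Sa)\le I(a)$ for every orthogonal $S$.
- **R3.** Equality in R2 forces $S$ to be separating.

Throughout, these requirements are imposed **for every $N\ge2$**.

Moreau's contrast $G_R^{R_1,R_2}$ sums $C_{\mathbf i}^2$ over the multi-indices $\mathbf i$ whose first $R_1$ entries agree and whose next $R_2$ entries agree. The remaining $R_3=R-R_1-R_2$ entries are free. The JADE contrast of order $R$ is $J_R=G_R^{2,0}$.

### B. The Full Family

The multiplicities of the entries of $\mathbf i=(i_1,\dots,i_R)$ form a partition of $R$. A *weight of order $R$* is a real function $u(\mathbf i)$ of this partition that vanishes when all entries agree. Put

$$\Delta_u=\sum_{\mathbf i}u(\mathbf i)\,C_{\mathbf i}^2,\qquad g_u(z)=\sum_{\mathbf i}u(\mathbf i)\,z_{i_1}\cdots z_{i_R}.$$

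By (1), every symmetrically weighted sum of squared cumulants equals some $-\Delta_u$, up to a term independent of $S$. We therefore ask when $-\Delta_u$ is a contrast.

**Proposition 1:** The map $u\mapsto g_u$ is a bijection onto the homogeneous symmetric functions of degree $R$ that vanish at $(1,0,\dots)$. It preserves rationality in both directions. For any vectors $t_l$ and $T=\sum_l\kappa_lt_l^{\otimes R}$,

$$\sum_{\mathbf i}u(\mathbf i)T_{\mathbf i}^2=\sum_{l,m}\kappa_l\kappa_m\,g_u(t_l\circ t_m).\tag{3}$$

*Proof:* Up to multinomial factors, the values of $u$ are the coefficients of $g_u$ in the monomial basis. Expanding the square gives (3). ∎

For example, $\|\kappa\|^2-G_R^{R_1,R_2}$ corresponds to $p_1^R-p_{R_1}p_{R_2}p_1^{R_3}$, where $p_{R_2}$ is omitted if $R_2=0$.

Since $p_1(s_l\circ s_m)=0$ for $l\ne m$, we have

$$p_1\text{ divides }g_u\quad\Longrightarrow\quad\Delta_u=\sum_l\kappa_l^2\,g_u(s_l\circ s_l).\tag{4}$$

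At any order, let $u_J(\mathbf i)$ be the fraction of pairs of positions of $\mathbf i$ that carry different entries. Then $g_{u_J}=p_1^{R-2}(p_1^2-p_2)$, so $\Delta_{u_J}=\|\kappa\|^2-J_R=E$. Off the diagonal, $2/R\le u_J\le1$. Hence

$$E\le\|C^\circ\|^2\le\tfrac R2E.\tag{5}$$

**Definition 2:** The *margin* $c(u)$ is the infimum of $\Delta_u/E$ over all $N$, all sources satisfying A1 and A2, and all nonseparating $S$. The weight is *stable* if $c(u)>0$.

By continuity, the infimum may be taken over all $S$ and all real $\kappa$ with $E>0$. If $c(u)>0$, then $-\Delta_u$ is a contrast. If $c(u)<0$, then R2 fails.

The function $c$ is concave and positively homogeneous. It is Lipschitz by (5), and $c(u+tu_J)=c(u)+t$. Thus $\{c>0\}$ is the interior of the cone of contrasts, and $\{c\ge0\}$ is its closure. The margin is the signed distance to the boundary in the direction of JADE.

Stability also has a statistical meaning. Suppose that the cumulant tensor is estimated with error of norm $\epsilon$, and let $U=\|u\|_\infty$. Compare a minimizer of the estimated $\Delta_u$ with a true separator. By (5), the minimizer satisfies $cE\le2U\epsilon^2+U\epsilon\sqrt{2RE}$. If $c>0$, this gives

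$$E\le(4U/c+2RU^2/c^2)\,\epsilon^2,$$

with a constant independent of $N$.

## IV. CRITERIA OF JOINT-DIAGONALIZATION TYPE

### A. Raising the Order

Let $v$ be a weight of order $d\ge2$. For $n\ge d$, let $v^{[n]}(\mathbf i)$ be the average of $v$ over all choices of $d$ distinct positions in $(i_1,\dots,i_n)$. Then $g_{v^{[n]}}=p_1^{n-d}g_v$. For $R>d$,

$$\Delta_{v^{[R]}}=\sum_{j_1,\dots,j_{R-d}}\ \sum_{i_1,\dots,i_d}v(\mathbf i)\,C_{\mathbf i,\mathbf j}^2.$$

This is a weighted joint-diagonalization criterion for the $N^{R-d}$ cumulant slices of order $d$. Equal off-diagonal weights give the criteria of [4, Prop. 5], including JADE for $d=2$ and STOTD for $d=3$.

**Proposition 2:** Let $R>d\ge2$ and $c=c(v^{[R]})$. For $n\ge d$, put

$$c_n=\min_\lambda\frac{v^{[n]}(\lambda)}{u_J(\lambda)},$$

where $\lambda$ ranges over the partitions of $n$ with at least two parts.

1. The margin $c$ does not depend on $R$, and $c_n\le c\le c_n+d^3\|v\|_\infty/n$.
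2. The weight $v^{[R]}$ is stable if and only if all off-diagonal values of $v^{[n]}$ are positive for some $n$. In that case, every $n\ge d$ with $n>d^3\|v\|_\infty/c$ works.
3. An algorithm decides, given $d$ and a rational $v$, whether $v^{[R]}$ is stable.

*Proof:* See Appendix A.

A positive combination of all squared cross-cumulants is the most obvious separation criterion. Up to a change of order, there is thus no other stable criterion of this type.

The restriction to stable weights matters. Apply (4) to $g_u=p_1(p_1^2-p_2)h$, with $h$ a homogeneous symmetric function. Then [7, Thm. 2.2] shows that the condition $c\ge0$ is undecidable when the order is part of the input. By Proposition 2, this difficulty is confined to the boundary of the cone.

### B. An Example

Take $d=4$ and $v(2,2)=-\theta\le0$, with the other off-diagonal weights equal to one. On probability vectors, the terms of types $(3,1)$ and $(2,2)$ in $g_v$ are

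$$4\sum_{i\ne j}x_i^3x_j-3\theta\sum_{i\ne j}x_i^2x_j^2.$$

The first sum is at least the second, with equality at $(1/2,1/2)$. The criterion is therefore stable exactly when $\theta<4/3$, and $c\le1-3\theta/4$.

The value $v^{[2k]}(k,k)$ has the sign of $2k\binom k3-\theta\binom k2^2$. It is positive only if $1-3\theta/4>1/(k-1)$. As $\theta$ approaches $4/3$, we have $c\ge\frac47(1-3\theta/4)$ by the same comparison of sums. So negative weights do occur in stable contrasts, and the dependence on $1/c$ in Proposition 2 cannot be improved.

## V. GENERAL QUADRATIC CRITERIA

Without a free index, the terms $l\ne m$ in (3) survive. This is the situation of Comon's contrast and of Moreau's $G_4^{2,2}$. The following is our main result.

**Proposition 3:** There is an integer $R_0$ with the following property. For each fixed $R\ge R_0$, an algorithm converts any Turing machine $\mathsf M$ into a rational weight $u$ of order $R$ such that

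$$c(u)\ge1\ \text{ if }\mathsf M\text{ does not halt},\qquad c(u)\le-1\ \text{ if }\mathsf M\text{ halts}.$$

*Proof:* See Appendices B and C.

In the proof, sparse columns of $S$ represent the vertices of a labeled graph. The terms $l\ne m$ turn $\Delta_u$ into a graph Laplacian applied to $\kappa$, and this Laplacian has a spectral gap when $\mathsf M$ does not halt.

Two devices keep the order independent of $\mathsf M$. Arbitrarily many colors are stored in small rotations of the columns, so that orthogonality of $S$ forces the colors to match. The list of allowed columns is then imposed by a penalty of bounded degree, obtained from a universal Diophantine equation.

**Corollary 1:** Fix $R\ge R_0$.

1. No algorithm, given a rational $u$ with $\|u\|_\infty\le1$ and a rational $\epsilon>0$, returns $c(u)$ within $\epsilon$.
2. No recursively enumerable set of rational weights contains all the stable ones and none with negative margin. In particular, if ZFC is consistent, some rational stable weight cannot be proved in ZFC to give a contrast.
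3. For rational weights with $c(u)\le-1$, the least number of sources at which R2 fails has no computable upper bound.

*Proof:* After rescaling, an algorithm as in 1 would decide halting. A set as in 2 would enumerate the machines that do not halt. For fixed $N$, the failure of R2 is a sentence about the ordered field of real numbers, so it is decidable [14] and provable when true. A consistent ZFC therefore never proves that a weight with negative margin gives a contrast, which completes 2. A bound as in 3 would also decide halting. ∎

High-order statistics are not the cause of this phenomenon. Contracting $m$ copies of the fourth-order cumulant tensor along a chain gives $\sum_l\kappa_l^ms_l^{\otimes(2m+2)}$, where $\kappa_l$ now denotes a kurtosis. For any fixed large odd $m$, Proposition 3 thus transfers to polynomials of degree $2m$ in the fourth-order cumulants, with $\kappa_l^m$ replacing $\kappa_l$ in (2).

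## VI. CONCLUSION

For real mixtures of arbitrarily many sources, a single free index changes what can be known about a quadratic criterion. With it, stability is decidable and always has an elementary certificate. Without it, at every sufficiently large order, the cone of contrasts cannot even be approximated by an algorithm. The order $R_0$ given by the proof is very large, and we make no such claim for quadratic criteria of orders three and four.

## APPENDIX A
## PROOF OF PROPOSITION 2

Every finite probability vector is of the form $s_1\circ s_1$. Using (4), and taking one nonzero $\kappa_l$ for the upper bound, we obtain

$$c=\inf_x\frac{g_v(x)}{1-p_2(x)},\tag{6}$$

where $x$ ranges over the finite probability vectors with $p_2(x)<1$. Since $v^{[n]}\ge c_nu_J$, it follows that $c\ge c_n$.

Let $\lambda$ attain $c_n$, put $x=\lambda/n$, and fix a multi-index of type $\lambda$. Sampling $d$ of its positions and averaging $v$ gives $g_v(x)$ with replacement, and $v^{[n]}(\lambda)$ without replacement.

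Generate the first sample from the second by imposing an independent random pattern of repetitions. The two values of $v$ can differ only if two independent events occur. The first is a repetition, of probability at most $d(d-1)/(2n)$. The second is that the sample without replacement is nonconstant, of probability at most $d\,u_J(\lambda)/2$. Therefore

$$g_v(x)\le u_J(\lambda)\Big(c_n+\frac{d^2(d-1)\|v\|_\infty}{2n}\Big).$$

Now $u_J(\lambda)=\frac n{n-1}(1-p_2(x))$ and $c_n\le d\|v\|_\infty/2$. Substitution in (6) proves 1, and 2 follows.

For 3, we use Kingman's simplex

$$\mathcal K=\Big\{x_1\ge x_2\ge\dots\ge0:\ \sum_ix_i\le1\Big\}.$$

It is compact for coordinatewise convergence, and the finite probability vectors are dense in it. For $r\ge2$, truncation after $m$ entries changes $p_r$ by at most $1/m$, so $p_r$ is continuous. Symmetric functions are evaluated on $\mathcal K$ with $p_1$ replaced by $1$.

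We claim that $c\le0$ if and only if one of the following holds:

- $v(d-1,1)\le0$;
- $g_v(x)\le0$ at a finitely supported $x\in\mathcal K$ with $p_2(x)<1$.

As $x_1\to1$, the ratio in (6) tends to $d\,v(d-1,1)/2$, uniformly in the other entries. Compactness and density then prove the claim, apart from the finiteness of the support.

If $x$ has infinite support, choose $d$ distinct positive entries. Their first $d$ power sums have a nonzero Vandermonde Jacobian. We can thus delete a remote tail and adjust these entries so as to preserve $\sum_ix_i,p_2,\dots,p_d$. This proves the claim.

The second alternative is decidable for each support size [14]. Search in parallel for one of the two alternatives and for an $n$ with $c_n>0$. Exactly one search ends. ∎

## APPENDIX B
## AUXILIARY CONSTRUCTIONS

### A. A Test on Six Generators

We use the following result, obtained from [9, Thms. 7.3 and 7.4] and [10] by requiring all the challenges of a subgroup test at once.

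**Known result:** From a Turing machine $\mathsf M$ one can compute a finite set $\Sigma$, a finite subset $W$ of the free group $F(\Sigma)$, a family $\mathcal D$ of subsets of $W$, and a rational $\delta_0>0$, with the following properties. Call a point $x$ of an $F(\Sigma)$-set accepted if $\{w\in W:wx=x\}\in\mathcal D$. If $\mathsf M$ halts, some nonempty finite $F(\Sigma)$-set has all its points accepted. Otherwise, at least a fraction $\delta_0$ of the points of every finite $F(\Sigma)$-set are rejected.

Let $F$ be the free group on $e_1,e_2,e_3,f_1,f_2,f_3$, and let $B$ be its ball of radius two. A *view* is an equivalence relation $\tau$ on $B$. A *colored view* $(\tau,\chi)$ also assigns a color to each class. In a colored $F$-set, the colored view of $y$ identifies $v$ and $v'$ when $vy=v'y$, and gives $v$ the color of $vy$.

**Lemma 1:** From $\mathsf M$ one can compute a finite set of colors, a list $\mathcal L$ of colored views, and a rational $\delta\in(0,1]$, as follows. If $\mathsf M$ halts, some nonempty finite colored $F$-set has all its views in $\mathcal L$. Otherwise, in every finite colored $F$-set, at least a fraction $\delta$ of the points have views outside $\mathcal L$.

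*Proof:* Let $w_0=1,w_1,\dots,w_{n-1}$ enumerate a ball of $F(\Sigma)$ containing $W\cup\Sigma$. A color consists of a *position* $\mathbf i\in(\mathbb Z/n)^3$ and a set $D\in\mathcal D$. The list $\mathcal L$ imposes the following rules at a point $y$ of color $(\mathbf i,D)$.

- (a) The color of $e_ry$ is obtained by adding one to $i_r$. The position of $f_ry$ is $\mathbf i$.
- (b) For $r\ne r'$, we have $e_re_{r'}y=e_{r'}e_ry$ and $f_re_{r'}y=e_{r'}f_ry$.
- (c) If $i_r=i_{r'}$, then $f_ry=f_{r'}y$. If $w_{i_1}w_{i_2}=w_{i_3}$, then $f_1f_2y=f_3y$.
- (d) If $w_{i_1}\in W$, then $f_1y=y$ exactly when $w_{i_1}\in D$.

Suppose that all points of $X$ are accepted. On $(\mathbb Z/n)^3\times X$, let $e_r$ increment $i_r$, and let $f_r(\mathbf i,x)=(\mathbf i,w_{i_r}x)$. Color $(\mathbf i,x)$ by $\mathbf i$ and $\{w\in W:wx=x\}$. All the rules hold.

Now suppose that $\mathsf M$ does not halt, and let $Y$ have $\mu$ points that break a rule. Call a point *deep* if no such point lies within distance $10n$. At most $13^{10n}\mu$ points are not deep.

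Let $X$ be the set of points of position $\mathbf 0$. Write $e^{\mathbf i}=e_1^{i_1}e_2^{i_2}e_3^{i_3}$ and $h_i=e_1^{-i}f_1e_1^i$, with $0\le i,i_r<n$. Every deep point belongs to some $e^{\mathbf i}X$, so

$$|Y|\le n^3|X|+13^{10n}\mu.$$

Let $x\in X$ be deep. By (a), $h_ix\in X$. By (b), $f_re^{\mathbf i}x=e^{\mathbf i}e_r^{-i_r}f_re_r^{i_r}x$. Rule (c) at the positions $(i,i,i)$ then gives

$$f_re^{\mathbf i}x=e^{\mathbf i}h_{i_r}x.$$

This computation stays within distance $5n$ of $x$, so it also applies at every $h_jx$. Rules (c) and (d) now show that $h_ih_jx=h_kx$ whenever $w_iw_j=w_k$, and that $\{w_i\in W:h_ix=x\}\in\mathcal D$. In particular, $h_0x=x$.

For each $w_i\in\Sigma$, extend the partial injection of $X$ given by $h_i$ to a permutation. This makes $X$ an $F(\Sigma)$-set. Induction on word length gives $w_kx=h_kx$ at every deep $x$, so these points are accepted. Hence $\delta_0|X|\le13^{10n}\mu$, and we may take $\delta^{-1}=13^{10n}(1+n^3/\delta_0)$. ∎

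### B. A Laplacian Made of Cumulants

Nothing in this subsection depends on $\mathsf M$.

A *type* is a pair $(\tau,w)$, with $\tau$ a view and $w\in B$. Its *ports* are the pairs $(\xi,j)\in(B/\tau)\times\{0,1\}$. The port $([w],0)$ is *heavy* and has the label $w$. Every other port is *light* and has the label $(\tau,w,\xi,j)$. Thus a light label determines its type.

If a type has $k$ light ports, give each of them the amplitude $6/(9k+1)$, and give the heavy port the amplitude $(9k-1)/(9k+1)\ge4/5$. The squares of the amplitudes sum to one.

Let $b\ge32$ be a power of two that is at least the number of labels. Assign to each label $\ell$ its own row of a matrix $\Theta\in SO(b)$. We call the pairs $(\ell,r)$, $1\le r\le b$, *symbols*. Choose $\Theta$ rational, with $0<|\Theta_{\ell r}|<1/4$, and with the following property.

**(G)** Two products of four numbers of the form (amplitude)$\,\times|\Theta_{\ell r}|$ are equal only if they involve the same multiset of symbols.

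Such a matrix exists. After common symbols are cancelled, a forbidden equality has a symbol on one side only. It fails at a matrix of $SO(b)$ in which that entry alone is zero, obtained by generically completing a row with exactly one zero. Its square is thus a nontrivial polynomial equation on the connected analytic manifold $SO(b)$, and fails on a dense open set. There are finitely many such equations, and rational matrices are dense. We choose $\Theta$ near a normalized Hadamard matrix.

A *frame* is an ordered list of $2b$ signed coordinate vectors on distinct coordinates. A *template* $t$ of type $(\tau,w)$ is built by choosing one frame for each class $\xi$, on disjoint sets of coordinates. The two halves of that frame receive the rows of $\Theta$ labeled by the ports $(\xi,0)$ and $(\xi,1)$, multiplied by their amplitudes. The result is a unit vector whose nonzero coordinates carry distinct symbols.

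For $v\in B$, the *address* $\operatorname{ad}_t(v)$ is the frame of $[v]$, taken up to a common sign. A template is a *center* if $w=1$, and a *$w$-satellite* otherwise. A $w$-satellite $t$ and a center $t'$ orthogonal to it may have either or both of two links:

- a *copy link*, if $\operatorname{ad}_t(v)=\operatorname{ad}_{t'}(v)$ for all $v\in B$;
- a *shift link*, if $\operatorname{ad}_t(vw)=\operatorname{ad}_{t'}(v)$ whenever $v,vw\in B$.

In either case, the frame of $t'$ at $[1]$ equals $\sigma$ times a frame of $t$. This defines a sign $\sigma=\pm1$.

A satellite has two *slots*, one for each kind of link. A center has two slots for each $w\ne1$. **In an orthonormal family of templates, each slot holds at most one link.** Indeed, two templates with the same $w$ and the same address at $w$ have an inner product of modulus at least $(4/5)^2-(3/5)^2>0$.

**Lemma 2:** For every sufficiently large $R$, there is a rational weight $u_0$ of order $R$ with the following property. Write $Q(T)=\sum_{\mathbf i}u_0(\mathbf i)T_{\mathbf i}^2$. For every orthonormal family of templates,

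$$Q\Big(\sum_l\kappa_lt_l^{\otimes R}\Big)=\sum_{\text{links }\{l,m\}}(\kappa_l-\sigma_{lm}^R\kappa_m)^2+\sum_l(\text{number of empty slots of }l)\,\kappa_l^2.\tag{7}$$

*Proof:* By Proposition 1, it suffices to find a rational homogeneous symmetric function $g$ of degree $R$ with these values:

- $g(1,0,\dots)=0$;
- $g(t\circ t)$ is the number of slots of $t$;
- for orthogonal $t,t'$, $g(t\circ t')$ is $-\sigma^R$ times their number of links, and is zero if they are unlinked.

Up to order and zero entries, these conditions involve finitely many rational vectors. The condition at the zero vector holds automatically.

We first check compatibility with homogeneity. Let $z$ have a nonzero prescribed value, and let $z'=\lambda z\ne0$ also be in the list. The vector $z$ has several nonzero entries. Each carries two symbols, and different entries share no symbol, because a satellite and a center have no common label.

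Applying (G) to $z_iz'_j=z_jz'_i$ shows that $z_i$ and $z'_i$ carry the same symbols. Some entry carries two light symbols. Hence the types agree, and $\lambda=\pm1$.

If $z=t\circ t$, then $z'$ has nonzero sum, so it is also the square of a template and has the same prescribed value. If $z$ comes from a linked pair, the symbols in the second pair meet in exactly the same way, with all relative signs multiplied by $\lambda$. The links are then the same, and $\sigma$ is multiplied by $\lambda$. The prescriptions are therefore compatible.

It remains to interpolate. By (G), the nonzero entries of $z$ have distinct moduli, so $p_a(z)\ne0$ for some odd $a$. Let $z''\ne0$ be a listed vector that is not proportional to a rearrangement of $z$. For each $r\ge1$, choose the rational $\alpha_r$ for which

$$p_r\,p_a^r-\alpha_r\,p_2^{r(a+1)/2}$$

vanishes at $z''$. One of these homogeneous functions is nonzero at $z$. Otherwise, $p_a(z)p_2(z)^{-(a+1)/2}z$ and its analogue for $z''$ would have the same power sums, and so the same nonzero entries.

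Multiply these functions over all $z''$. Further factors $p_2$ and $p_a$ bring the product to any sufficiently large degree. A linear combination, with one such product for each proportionality class of $z$, gives $g$. ∎

### C. Colors and a Spectral Gap

Take $\mathcal L$ and $\delta$ from Lemma 1, and a rational $\varepsilon>0$. To each color $\alpha$, assign a rational matrix $\Theta^\alpha\in SO(b)$ within $\varepsilon$ of $\Theta$ in operator norm.

A *colored template* is a template $t$ together with a coloring $\chi$ such that $(\tau,\chi)\in\mathcal L$. Its vector $\hat t$ is obtained by using $\Theta^{\chi(\xi)}$ in place of $\Theta$ in the frame of $\xi$. Thus $\|\hat t\|=1$ and $\|\hat t-t\|\le\varepsilon$. We require the following property.

**(H)** If a satellite and a center give different colors to a common address, then $\langle\hat t,\hat t'\rangle\ne0$.

To arrange this, let the two colors be $\alpha\ne\alpha'$. The inner product is a quadratic form in the color matrices. Its part that is odd in both $\Theta^\alpha$ and $\Theta^{\alpha'}$ is bilinear. This part is nonzero, since the two templates have disjoint symbols and no monomials can cancel.

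Since $-I\in SO(b)$ and $SO(b)$ spans all matrices, the inner product does not vanish identically on the product of the groups. Hence (H) consists of finitely many dense open conditions. Suitable rational matrices are found by enumeration.

Define the following constants, which do not depend on $\varepsilon$:

$$\gamma=\frac{\delta}{2|B|^2},\qquad\beta=\frac{\gamma^2}{24|B|}.$$

**Lemma 3:** Suppose that $\mathsf M$ does not halt. Consider finitely many colored templates such that both $(t_l)$ and $(\hat t_l)$ are orthonormal. Then (7) is at least $6\beta\|\kappa\|^2$.

*Proof:* Let $V$ be any subfamily, and let $\mu$ count its slots that are not filled within $V$. We first show that $\mu\ge\gamma|V|$.

Let $X$ be the set of centers in $V$. For $w\ne1$, define $\pi_w$ by following the copy link from a center to a $w$-satellite, and then the shift link of that satellite, within $V$. This is a partial injection of $X$. Let $\pi_1$ be the identity. By the definition of links and by (H),

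$$\operatorname{ad}_{\pi_wm}(v)=\operatorname{ad}_m(vw)\quad(v,vw\in B),\qquad\chi_{\pi_wm}(1)=\chi_m(w).\tag{8}$$

Call $m$ *complete* if every $\pi_wm$ is defined, and *safe* if these centers are also all complete. At most $\mu$ centers are incomplete. By injectivity, at most $|B|\mu$ are unsafe.

Extend $\pi_e$ to a permutation of $X$ for each of the six generators $e$, and give $m$ the color $\chi_m(1)$. This makes $X$ a colored $F$-set.

A center is determined by its address at $1$. For safe $m$, equation (8) therefore gives $\pi_e\pi_wm=\pi_{ew}m$ whenever $w,ew\in B$. Induction yields $wm=\pi_wm$ for all $w\in B$. By (8), the colored view of $m$ is then $(\tau_m,\chi_m)\in\mathcal L$.

Lemma 1 gives $\delta|X|\le|B|\mu$. Counting the copy slots of the satellites gives $|V|\le|B||X|+\mu$. Hence $\mu\ge\gamma|V|$.

We finish with the standard Cheeger argument. Regard each empty slot of the whole family as a link to an extra vertex with $\kappa=0$. Then (7) is at least $\mathcal E=\sum_{\text{links}}(|\kappa_l|-|\kappa_m|)^2$. Integrate the bound just proved over the level sets of $\kappa_l^2$, and apply the Cauchy–Schwarz inequality. Since a template has fewer than $2|B|$ slots,

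$$\gamma\|\kappa\|^2\le\sum_{\text{links}}|\kappa_l^2-\kappa_m^2|\le\sqrt{4|B|\mathcal E}\;\|\kappa\|.\qquad∎$$

### D. A Penalty of Bounded Degree

The next lemma selects an arbitrarily long list without increasing the degree. Diophantine encodings in symmetric functions also appear in [6], [7].

**Lemma 4:** For each $K$ there is an integer $R_K$ with the following property. Let $\mathcal Q\subset\mathbb Q_{\ge0}^K$ be a finite nonempty set of vectors, each with sum less than one. One can compute a nonnegative rational polynomial $\psi$ in $p_2,p_3,\dots$, of degree at most $R_K$, such that:

1. the leading entries of any zero of $\psi$ in $\mathcal K$ are the positive entries of some $q\in\mathcal Q$;
2. every $q\in\mathcal Q$ extends to a finite probability vector at which $\psi$ vanishes.

*Proof:* Let $M$ be a common denominator, and let the integer $L$ code the finite set $M\mathcal Q\subset\mathbb N^K$.

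Every recursively enumerable relation is Diophantine [15]. There is thus an integer polynomial $P(L,n_1,\dots,n_k)$, depending only on $K$, with two properties. Every solution in $\mathbb Z^k$ has $(n_1,\dots,n_K)\in M\mathcal Q$. Every element of $M\mathcal Q$ extends to a solution in $\mathbb N^k$. Here nonnegativity of the original unknowns is imposed by sums of four squares.

Find one nonnegative solution for each $q$. Put $a_j=(j+1)/T$ for $0\le j\le k$, where $T$ is a multiple of $M$. Take $T$ so large that $a_k<1/M$, and that $\sum_{j\ge1}n_ja_j\le1/M$ for each chosen solution.

Introduce an unconstrained unknown $n_0$, write $q_j=n_j/M$ for $1\le j\le K$, and define on $\mathbb C^{k+1}$

$$\Phi_r(n)=\sum_{j=1}^Kq_j^r+\sum_{j=0}^kn_ja_j^r,\qquad1\le r\le2(K+k+1)+1.$$

The map $\Phi$ is proper. Indeed, let $\omega(z)=\prod_j(z-a_j)$. The sums $\sum_jq_j^i\omega(q_j)$, for $1\le i\le K$, are linear combinations of the $\Phi_r$. Their leading forms are $K$ consecutive power sums of $q$, which vanish together only at $q=0$. So a bound on $\Phi$ bounds $q$, and then bounds $n$ by Vandermonde inversion.

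The image of $\{P=0\}$ is consequently closed and constructible, hence algebraic. Elimination computes rational equations for it. Their degrees are bounded in terms of the number of variables and the degrees of $P$ and $\Phi$ [16], and so in terms of $K$ alone. Let $\psi$ be the sum of the squares of these equations, evaluated at $(1,p_2,p_3,\dots)$.

For 2, append $n_j$ copies of $a_j$ to $q$ for each $j\ge1$, and complete the sum to one with copies of $a_0=1/T$.

For 1, suppose that $\psi(x)=0$. For some complex solution $n$, the measures

$$\nu=\sum_ix_i\delta_{x_i}+\Big(1-\sum_ix_i\Big)\delta_0,\qquad\nu'=\sum_jq_j\delta_{q_j}+\sum_jn_ja_j\delta_{a_j}$$

have the same moments through order $2(K+k+1)$. Put $\Omega(z)=\omega(z)\prod_j(z-q_j)$. Then $\int|\Omega|^2d\nu=0$, so the positive measure $\nu$ is carried by the roots of $\Omega$. Interpolation gives $\nu=\nu'$.

Comparing the masses at $a_j$ shows that each $n_j$ is an integer. Hence $q\in\mathcal Q$. Its positive entries exceed every $a_j$, so they are the leading entries of $x$. ∎

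### E. A Perturbation Bound

**Lemma 5:** Let $(s_l)$ and $(t_l)$ be orthonormal families with $\|s_l-t_l\|\le\epsilon\le1$, and let $U=\|u_0\|_\infty$. Then

$$\Big|Q\Big(\sum_l\kappa_ls_l^{\otimes R}\Big)-Q\Big(\sum_l\kappa_lt_l^{\otimes R}\Big)\Big|\le2UR\epsilon\|\kappa\|^2.$$

*Proof:* The matrix $(\langle s_l,t_m\rangle^R)$ has diagonal entries at least $1-R\epsilon^2/2$. By Bessel's inequality, its off-diagonal absolute row and column sums are at most $\epsilon^2$. The squared distance between the two tensors is therefore at most $(R+2)\epsilon^2\|\kappa\|^2$. Both have norm $\|\kappa\|$, and the bound follows. ∎

## APPENDIX C
## PROOF OF PROPOSITION 3

### A. Choice of the Weight

Every template has at most $K=2b|B|$ nonzero entries. Choose $R_0\ge R_K+3$ large enough for Lemma 2. This number is independent of $\mathsf M$. Fix $R\ge R_0$, the weight $u_0$, and $U=\|u_0\|_\infty$.

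Given $\mathsf M$, compute $\mathcal L$, $\delta$ and $\beta$. If $\mathcal L$ is empty, then $\mathsf M$ does not halt, and we output $u_J$. Otherwise, make the following choices in order. The inner products mentioned range over finite computable sets.

1. Choose a rational $\varepsilon\in(0,1/8]$ with $4UR\varepsilon\le\beta$, such that every nonzero $|\langle t,t'\rangle|$ exceeds $4\varepsilon$.
2. Choose color matrices satisfying (H) for this $\varepsilon$.
3. Choose a rational $\zeta\in(0,\varepsilon]$ such that every nonzero $|\langle\hat t,\hat t'\rangle|$ exceeds $2\zeta$.
4. Obtain $\psi$ from Lemma 4, applied to the vectors $(1-\zeta^2/4)\,\hat t\circ\hat t$, sorted and written with $K$ entries.

We next compute a rational $\eta>0$ such that, for every unit vector $s$,

$$\psi(s\circ s)<\eta\quad\Longrightarrow\quad\|s-\hat t\|\le\zeta\ \text{ for some colored template}.\tag{9}$$

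Zero coordinates are appended to $s$ if necessary.

Let $\hat t^*$ be the decreasing rearrangement of the moduli of $\hat t$. Let $\mathcal K'$ consist of the $x\in\mathcal K$ with

$$\sum_{j\le K}\sqrt{x_j}\,\hat t_j^*\le1-\zeta^2/2$$

for every colored template. This set is compact. By Lemma 4, it contains no zero of $\psi$, since $\sqrt{1-\zeta^2/4}>1-\zeta^2/2$.

Truncation after $m\ge K$ entries preserves $\mathcal K'$ and changes $\psi$ by at most $A/m$, for a computable constant $A$. Using [14], search for $m$ such that $\psi\ge(A+1)/m$ at all points of $\mathcal K'$ with at most $m$ nonzero entries. The search ends by compactness, and then $\psi\ge1/m$ on $\mathcal K'$. Signed rearrangements of colored templates are again colored templates, so $\eta=1/m$ satisfies (9).

Homogenize $\psi$ to degree $R-2$ with powers of $p_1$. The result $\tilde\psi$ is divisible by $p_1$. Define $u$ by

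$$g_u=g_{u_0}+(p_1^2-p_2)\big(\Lambda\tilde\psi-2\beta p_1^{R-2}\big),\qquad\Lambda\eta=4\beta+\frac R2\Big(U+\frac{U^2}\beta\Big).$$

Let $E_l$ be the $l$th term of (2). By (4),

$$\Delta_u=Q(C)+\Lambda\sum_lE_l\,\psi(s_l\circ s_l)-2\beta E.\tag{10}$$

### B. The Machine Does Not Halt

Take any $N$, $S$ and $\kappa$, and put $V=\{l:\psi(s_l\circ s_l)<\eta\}$. For each $l\in V$, choose a colored template by (9). Then $\|s_l-\hat t_l\|\le\zeta$ and $\|s_l-t_l\|\le2\varepsilon$.

For distinct $l,m\in V$, orthogonality of $S$ gives $|\langle\hat t_l,\hat t_m\rangle|\le2\zeta$ and $|\langle t_l,t_m\rangle|\le4\varepsilon$. By our choices, both inner products vanish.

Split (1) as $C=C_V+C'$, and put $E'=\sum_{l\notin V}E_l$. Lemmas 3 and 5 give $Q(C_V)\ge5\beta\|\kappa_V\|^2$. The weight $u_0$ vanishes on the diagonal, so (5), applied to $C'$, yields

$$\begin{aligned}Q(C)&\ge5\beta\|\kappa_V\|^2-2U\|\kappa_V\|\,\|C'^\circ\|-U\|C'^\circ\|^2\\&\ge4\beta\|\kappa_V\|^2-\frac R2\Big(U+\frac{U^2}\beta\Big)E'.\end{aligned}$$

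The middle term of (10) is at least $\Lambda\eta E'$, and $\|\kappa_V\|^2\ge E-E'$. Hence $\Delta_u\ge2\beta E$, and $c(u)\ge2\beta$.

### C. The Machine Halts

Let $X$ be a nonempty finite colored $F$-set with all its views in $\mathcal L$. Give each point a frame on its own $2b$ coordinates. For $x\in X$ and $w\in B$, let $t(x,w)$ have the colored view of $x$ and the distinguished word $w$. Place its class $[v]$ on the frame of $vx$.

On the frame of a point $y$, each label is used by at most one template. Indeed, the label determines $w$ and a word $v$ with $vx=y$, and so it determines $x$. All templates using this frame give it the color of $y$. Hence both the uncolored and the colored vectors are orthonormal.

For $w\ne1$, the satellite $t(x,w)$ has a copy link to $t(x,1)$ and a shift link to $t(wx,1)$. These links fill all the slots, and all their signs are $+1$. Thus (7) vanishes when every $\kappa_l$ equals one.

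Multiply each $\hat t_l$ by $\sqrt{1-\zeta^2/4}$. On new coordinates reserved for $l$, append the square roots of the entries supplied by part 2 of Lemma 4. The resulting vectors $s_l$ are orthonormal, and they satisfy

$$\psi(s_l\circ s_l)=0,\qquad\|s_l-t_l\|\le2\varepsilon.$$

Complete them to an orthogonal matrix $S$, with $\kappa_l=0$ on the added columns. Such a $\kappa$ is allowed by the remark after Definition 2.

Lemma 5 gives $Q(C)\le\beta\|\kappa\|^2$. The entries of the constructed columns have modulus at most $1/4+2\varepsilon\le1/2$, so $E\ge\frac34\|\kappa\|^2>0$. By (10),

$$\Delta_u\le\tfrac43\beta E-2\beta E=-\tfrac23\beta E.$$

Every step in the construction of $u$ is effective. The weight $3u/(2\beta)$ has the two required properties. ∎
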